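# The Statistical Price of Certified Enclosing Ellipsoids in Set-Membership Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

With $n$ parameters and $N$ samples, *set-membership estimation* (SME) can return a set of radius about $n/N$, far below the least-squares rate $\sqrt{n/N}$. To be usable, the set is replaced by an enclosing ellipsoid computed from a *sums-of-squares* (SOS) relaxation. We determine how much of the rate survives this step, for Gaussian regressors and uniform-like noise. The first-order relaxation falls back to $\sqrt{n/N}$. Every fixed higher order gives, up to logarithms, the radius
$$\min\{\sqrt{n/N},\ n^{5/4}/N\}.$$
When $N$ is polynomial in $n$, any polynomial improvement requires an order polynomial in $n$, even if products of constraints are allowed. The same radius is attained by linear programs followed by one first-order relaxation. The rates also hold for balls enclosing the parameters of a linear system identified from one trajectory.

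**Keywords:** Set-Membership Estimation, Minimum Enclosing Ellipsoid, Sums-of-Squares Lower Bounds

## 1. Introduction

Suppose that $N$ measurements of a parameter $\theta_\star\in\mathbb R^n$ define affine residuals $r_k$, and that $|r_k(\theta_\star)|\le1$ for all $k$. The parameters consistent with the data form the set
$$\mathcal S=\{\theta\in\mathbb R^n\mid g_k(\theta):=1-r_k(\theta)^2\ge0,\ k=1,\dots,N\}.\tag{SME}$$

**Set-Membership Estimation.** The set $\mathcal S$ contains $\theta_\star$ whatever the noise distribution. If the noise often comes near its bound, $\mathcal S$ also shrinks at rate $1/N$, whereas least squares achieves $1/\sqrt N$ (Li et al., 2024; Zeng et al., 2025).

**Enclosing Ellipsoids.** Tang, Lasserre and Yang (2024) summarize $\mathcal S$ by its *minimum enclosing ellipsoid* (MEE). They approximate it with the SOS hierarchy of Nie and Demmel (2005), and with a hierarchy extending the *relaxed Chebyshev center* of Eldar et al. (2008). Both hierarchies converge as the order $\kappa$ tends to infinity. Their experiments show that higher orders give much smaller sets than the first, at a rapidly growing cost.

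**Challenges.** The statistical theory concerns the exact set, while the user receives an ellipsoid of small order. Does that ellipsoid keep the advantage over least squares, and which order is needed? We study this in two system identification problems.

**Example 1 (Unknown input gain).** Consider the scalar-state system
$$x_{k+1}=\phi_0(x_k,u_k)+\langle\theta_\star,u_k\rangle+w_k,$$
with $\phi_0$ known and i.i.d. inputs $u_k\sim\mathcal N(0,I_n)$. The noises $w_k\in[-1,1]$ are i.i.d. and independent of the inputs. For some constant $K$,
$$t/K\le\mathbb P(1-|w_k|\le t)\le Kt\qquad(0\le t\le1).$$
Uniform and truncated Gaussian noise qualify. The residual is $r_k(\theta)=w_k-\langle u_k,\theta-\theta_\star\rangle$.

**Example 2 (One trajectory of a linear system).** Let $x_{k+1}=A_\star x_k+B_\star u_k+w_k$ in $\mathbb R^d$, with $x_1=0$, $\|A_\star\|\le1-1/K$ and $\|B_\star\|\le K$. The inputs $u_k\sim\mathcal N(0,I_d)$ and the noises $w_k$, uniform on $[-1,1]^d$, are all independent. The membership set is a product over the rows of $[A\ B]$. Each factor has the form (SME) with $n=2d$.

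**Contributions.** We find the size of the enclosure at each order.

| Enclosure | Radius |
|---|---|
| Exact MEE | $n/N$ |
| Order $\kappa=1$ | $\sqrt{n/N}$ |
| Any order $\kappa\ge2$ | $\min\{\sqrt{n/N},\,n^{5/4}/N\}$, up to a power of $\kappa\log N$ |

The first row was known up to logarithms (Yi and Neykov, 2024). The main result is the last row, in particular its lower bound. It gives an unconditional polynomial gap between the uncertainty present in the data and the uncertainty that the hierarchy can certify. We also give an inexpensive algorithm that attains the last row.

**Paper Organization.** Section 2 states the rates, Section 3 gives the algorithm, and Section 4 presents the two tools behind the lower bound. Section 5 concludes. Proofs are in Appendices A–E, and earlier work is discussed in Appendix F.

## 2. Rates of the SOS Relaxations

Write $g_J=\prod_{k\in J}g_k$, and consider the cones
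$$\mathcal Q_\kappa=\Big\{\sigma_0+\sum_k\sigma_kg_k\Big\}\ \subseteq\ \mathcal T_\kappa=\Big\{\sum_{J\subseteq[N]}\sigma_Jg_J\Big\},$$
where each $\sigma$ is SOS and each summand has degree at most $2\kappa$. A cone *certifies* the ellipsoid with center $\mu$ and shape $E\succ0$ if it contains $1-(\theta-\mu)^{\mathsf T}E(\theta-\mu)$. The *volume radius* of this ellipsoid is $(\det E)^{-1/(2n)}$, the radius of a ball of equal volume.

Let $\overline R_\kappa$ be the infimum of the radii of balls certified by $\mathcal Q_\kappa$. Let $\underline R_\kappa$ be the infimum of the volume radii of ellipsoids certified by $\mathcal T_\kappa$. The volume radius of the order-$\kappa$ ellipsoid of Tang et al. (2024, Theorem 1) lies between the two. For $\kappa=\infty$, the infima run over all balls and all ellipsoids containing $\mathcal S$.

Throughout, $c,C>0$ depend only on $K$ and may change from line to line. Put
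$$\psi=\min\{\sqrt{n/N},\ n^{5/4}/N\}.$$

**Theorem 1 (Rates of the Hierarchy).** *In Example 1, let $N\ge Cn$. With probability at least $1-Ce^{-cn}-1/N$:*

*(i) $\ c\,n/N\le\underline R_\infty\le\overline R_\infty\le C\,n/N$;*

*(ii) $\ c\sqrt{n/N}\le\underline R_1\le\overline R_1\le C\sqrt{n/N}$;*

*(iii) for all $\kappa\ge2$ simultaneously,*
$$\frac{c\,\psi}{(\kappa\log N)^{15}}\le\underline R_\kappa\le\overline R_\kappa\le C\psi .$$

To interpret (iii), take $N=n^a$ with $a>1$ fixed, and $\kappa=n^{o(1)}$. For $a\le3/2$, the hierarchy does not beat the least-squares rate by any polynomial factor, although $\mathcal S$ does. For $a\ge3/2$, it recovers the $1/N$ decay, but its ellipsoid has $n^{(1/4-o(1))n}$ times the volume of the MEE. Improving $\psi$ by a factor $n^\epsilon$ requires order at least $n^{\epsilon/15-o(1)}$, and hence a semidefinite program (SDP) of size $\exp(n^{\Omega(1)})$.

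The lower bound covers the natural variants of the hierarchy. Pruning constraints only shrinks the cones. Using linear constraints does not help either, because
$$1\pm r_k=\tfrac12\big(g_k+(1\pm r_k)^2\big)\in\mathcal Q_1.\tag{1}$$
Thus a degree-$2\kappa$ certificate built from squares and products of the $1\pm r_k$ lies in $\mathcal T_{2\kappa}$. The bound also applies to the generalized relaxed Chebyshev center with any shape matrix (Appendix E).

**Corollary 2 (Linear Systems).** *Theorem 1 holds for each row in Example 2, with the infimum defining $\underline R_\kappa$ restricted to balls.*

## 3. Computational Enhancement by Tightening

The pruning step of Tang et al. optimizes over each constraint to decide whether it can be discarded. We instead use one pair of linear programs per constraint to tighten it.

**Algorithm 1 (Tighten, then Relax).**

1. For each $k$, compute $a_k=\min_{\mathcal S}r_k$ and $b_k=\max_{\mathcal S}r_k$.
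2. Replace $g_k$ by $\tilde g_k=(r_k-a_k)(b_k-r_k)$.
3. Return the smallest ball certified at order one by the $\tilde g_k$.

**Theorem 3 (Tightening Matches the Hierarchy).** *In Examples 1 and 2, let $N\ge Cn$. With probability at least $1-Ce^{-cn}$, Algorithm 1 returns a ball of radius at most $C\psi$.*

The returned ball encloses $\mathcal S$ for every data set. Its SDP has matrix size $O(n)$, compared with $\binom{n+\kappa}{\kappa}$ at order $\kappa$.

The proof, in Appendix B, explains the exponent. About $n$ constraints have slack $O(n/N)$ at $\theta_\star$. At every point of $\mathcal S$, their slacks have mean $O(n/N)$ and maximum $O(n^{3/2}/N)$. Their mean square is therefore $O(n^{5/2}/N^2)$. The second-order relaxation can repeat this argument, since for affine $f_1,f_2\in\mathcal Q_1$ with constant sum $U>0$,
$$f_1f_2=(f_1^2f_2+f_2^2f_1)/U\in\mathcal Q_2.\tag{2}$$

**Vector Noise in Fixed Dimension.** The jump from order one to order two is not special to scalar noise. Let $\mathcal S$ be bounded, with $g_k=1-\|w_k-\Phi_k(\theta-\theta_\star)\|^2$ and $\|w_k\|<1$.

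Averaging a certificate over two points $\theta_\star\pm v$ shows that $\overline R_1\ge\min_k g_k(\theta_\star)^{1/2}/\|\Phi_k\|$. Suppose that $w_k$ is uniform in the ball and independent of $\Phi_k$, and that $\mathbb E\|\Phi_k\|^2$ is bounded. A union bound then shows that this minimum is at least of order $N^{-1/2}$ in probability.

On the other hand, Lagrange duality puts every affine function that is nonnegative on $\mathcal S$ in $\mathcal Q_1$. Applying (2) to each coordinate gives $\overline R_2\le\sqrt n\,\overline R_\infty$. This agrees with the gap seen in Figure 1(b) of Tang et al.

## 4. Limits of Higher Orders

To prove Theorem 1(iii), we need a linear functional that is nonnegative on $\mathcal T_\kappa$ and has a large covariance. We use *pseudo-calibration* (Barak et al., 2019). We pretend that the $k$-th regressor is Gaussian noise plus $\xi_k\zeta$ for a hidden direction $\zeta$, and truncate the likelihood to low degree. The resulting functional must be shown to be nonnegative on squares and to respect the constraints.

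### 4.1 Factorizing a Truncated Likelihood

Let $\mathcal H$ be the $L^2$ space of a finite probability space. Fix an orthogonal decomposition into *levels* $\mathcal H_0,\mathcal H_1,\dots$, with projections $P_l$, and a weight $\omega\in(0,1]$. For an operator $T$, define its bands and its weighted version by
$$T^{(b)}=\sum_lP_{l+b}TP_l,\qquad \widehat T=\sum_b\omega^bT^{(b)}=\omega^{\mathsf N}T\omega^{-\mathsf N},\qquad\text{where }\mathsf N=\sum_l lP_l.$$
Call $T$ *triangular* if $T^{(b)}=0$ for $b<0$. For a finite family $T=(T_\alpha)$, put
$$\|T\|_{\rm col}=\Big\|\sum_\alpha T_\alpha^{\mathsf T}T_\alpha\Big\|^{1/2},\qquad\|T\|_{\rm row}=\Big\|\sum_\alpha T_\alpha T_\alpha^{\mathsf T}\Big\|^{1/2}.$$

Let $F=(F_\alpha)$ be real functions, acting on $\mathcal H$ by multiplication, with $F_\alpha^{(b)}=0$ for $|b|>2$. For independent standard Gaussians $Z_\alpha$, define functions $M_j$ by
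$$\exp\Big(\lambda\sum_\alpha Z_\alpha F_\alpha-\frac{\lambda^2}2\sum_\alpha F_\alpha^2\Big)=\sum_{j\ge0}\lambda^jM_j.\tag{3}$$

**Theorem 4 (Approximate Cholesky Factorization).** *Let $\kappa,D\ge1$ be integers and $\Delta=\kappa+2D$. Suppose that $\|\widehat FP_{\le\Delta}\|_{\rm col}\le\delta$, $a\ge1$ and $a\delta\le1/400$. With probability at least $1-2D\dim(\mathcal H_{\le\Delta})e^{-a^2/2}$, there is a triangular $W$ on $\mathcal H_{\le\kappa}$ with*
$$\|\widehat W-I\|\le\frac18,\qquad\Big\|P_{\le\kappa}\Big(\sum_{j\le D}M_j\Big)P_{\le\kappa}-WW^{\mathsf T}\Big\|\le\omega^{-2\kappa}4^{-D}.$$

The proof, in Appendix C, reveals $Z$ as a Brownian motion and follows the Cholesky factor by Itô's formula.

### 4.2 Absorbing the Constraints

The next lemma turns multiplication by a constraint into a change of the prior of $\xi_k$. Let $\mathcal A$ act on polynomials by $\mathcal Aq(\xi)=\xi q(\xi)+q'(\xi)$.

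**Lemma 5 (A Prior for One Constraint).** *There is an absolute constant $C_*$ with the following property. Let $D\ge1$ be an integer, and let $\varepsilon,\Gamma,L>0$ satisfy*
$$L\ge2\max\{\varepsilon,\Gamma\},\qquad\varepsilon\Gamma\ge C_*D^8,\qquad\Gamma^2\ge C_*D^6.$$
*Put $h(y)=(\varepsilon+y)(1-y/L)$. There are a centered probability measure $\pi$ and a nonnegative measure $\pi'$ on $[-\Gamma,\Gamma]$, each with at most $D+3$ atoms, such that*
$$\operatorname{Var}(\pi)\le\frac{10^4D^8}{\varepsilon\Gamma},\qquad\pi'(\mathbb R)\le\varepsilon,\qquad\int h(\mathcal A)q\,d\pi=\int q\,d\pi'\quad(\deg q\le D).$$

The proof is in Appendix D. The prior $\pi$ sits near zero, apart from rare positive values of size $\Gamma$. Theorem 4 tolerates $\Gamma$ up to about $n^{1/4}$, and this is the factor that the hierarchy loses.

## 5. Conclusions

At the level of exponents, the hierarchy makes one gain, between orders one and two. It makes no further gain until the order is polynomial in the dimension. Linear programming obtains the same gain.

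The lower bound concerns SOS certificates, not all algorithms. It is also specific to guaranteed enclosure. A user who trusts the stochastic model can take a ball of radius $Cn/N$ around any feasible point, but gives up the guarantee for arbitrary bounded noise. The exponent $15$ is not optimized, and the exact dependence on $\kappa$ remains open.

## Appendix A. Geometry of the Membership Set

We use the following standard results.

- **S-lemma** (Pólik and Terlaky, 2007). Let $f,h$ be quadratics, with $h$ positive somewhere and $f\ge0$ on $\{h\ge0\}$. Then $f-\lambda h$ is SOS for some $\lambda\ge0$.
- **Gordon's inequality** (Gordon, 1985). For standard Gaussian $Z\in\mathbb R^{N\times n}$, $G\in\mathbb R^n$, $H\in\mathbb R^N$ and continuous $\varphi$,
$$\mathbb E\min_{\|\lambda\|=1}\big[\|Z^{\mathsf T}\lambda\|+\varphi(\lambda)\big]\ge\mathbb E\|G\|+\mathbb E\min_{\|\lambda\|=1}\big[\langle H,\lambda\rangle+\varphi(\lambda)\big].$$
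- **Šidák's inequality** (Šidák, 1967). A centered Gaussian measure gives an intersection of symmetric slabs at least the product of their measures.

In Example 1, put $s_k=1-|w_k|$ and $z_k=\operatorname{sign}(w_k)u_k$, with $\operatorname{sign}0=1$. Given the noise, the matrix $Z$ with rows $z_k$ is standard Gaussian. For row $i$ of Example 2, put $s_k=1-|w_{k,i}|$ and $z_k=\operatorname{sign}(w_{k,i})(x_k,u_k)$. In both cases,
$$g_k=\ell_k(2-\ell_k),\qquad\ell_k(\theta):=s_k+\langle z_k,\theta-\theta_\star\rangle,$$
and $\ell_k$ is one of $1\pm r_k$.

**Lemma A1 (Nearly Active Constraints).** *In both examples, with probability $1-Ce^{-cn}$, there is a set $I$ of $m$ indices on which $s_k\le\bar s:=Cn/N$ and $\|z_k\|\le C\sqrt n$, and for which*
$$\sum_{k\in I}|\langle z_k,v\rangle|\ge c_1m\|v\|\quad\text{for all }v,\qquad\Big\|\sum_{k\in I}z_k\Big\|\le\frac{c_1m}2.\tag{A1}$$

*Proof.* Let $m=C_0n$ for a large integer $C_0$, and let $\bar s=4Km/N\le1/2$. By Chernoff's bound, at least $m$ indices $k\ge2$ have $s_k\le\bar s$, with probability $1-e^{-cn}$. Condition on the indicators of $\{s_k\le\bar s\}$, and let $I$ consist of the first $m$ such indices.

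We claim that for each fixed unit vector $v$, with probability $1-Ce^{-cm}$,
$$\sum_I\langle z_k,v\rangle^2\le Cm,\qquad\sum_I|\langle z_k,v\rangle|\ge2c_1m,\qquad\sum_I\langle z_k,v\rangle\le c_1m/4,$$
with constants independent of $C_0$. In Example 1 these are standard Gaussian estimates.

In Example 2, the coordinates of all $u_k,w_k$ remain independent, symmetric and uniformly sub-Gaussian, with variances at least $1/12$. Put $X_k=\langle v,(x_k,u_k)\rangle$ and $\mathcal F_k=\sigma(u_{\le k},w_{<k})$.

- By stability, the linear map $(u,w)\mapsto(X_k)_{k\in I}$ has norm at most $C$. Its image is a sub-Gaussian vector in $\mathbb R^m$, which gives the first estimate.
- Given $\mathcal F_{k-1}$, the variable $X_k$ is a constant plus the symmetric variable $\langle v,(w_{k-1},u_k)\rangle$. By Paley–Zygmund, $|X_k|\ge c$ with conditional probability at least $c$. Azuma's inequality gives the second estimate.
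- The sign of $w_{k,i}$ is fair and independent of $\mathcal F_k$. Hence $\exp(t\sum_I\langle z_k,v\rangle-\frac{t^2}2\sum_IX_k^2)$ has mean at most one. With the first estimate, this gives the third.

Take a union bound over a net of small constant mesh, which has $e^{Cn}$ points. For large $C_0$, the first estimate bounds the operator norm of $(z_k)_{k\in I}$ by $C\sqrt m$. The other two then extend from the net and give (A1). Finally, each regressor is a sub-Gaussian vector, so its norm is at most $C\sqrt n$ with probability $1-e^{-n}$. ∎

**Lemma A2 (A Deep Point).** *In Example 1, let $\tau=c_0n/N$ with $c_0$ small. With probability $1-Ce^{-cn}$,*
$$\#\{k:s_k\le t\}\le4KNt\quad\text{for all }t\ge\tau,\tag{A2}$$
*and there is a point $\theta_1$ such that, for all $k$,*
$$\|z_k\|^2\le4n(1+s_k/\tau),\qquad(s_k+\tau)/2\le\ell_k(\theta_1)\le3/2.\tag{A3}$$

*Proof.* Chernoff's bound at the scales $2^j\tau$ gives (A2). Condition on noise satisfying it. Dyadic summation shows that
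$$\sum_ke^{-cs_k/\tau}\le CN\tau,\qquad\sum_k\frac1{s_k+\tau}\le CN\log N.\tag{A4}$$
The norm bound in (A3) fails at $k$ with probability at most $e^{-cn(1+s_k/\tau)}$. By (A4), these probabilities sum to at most $Ce^{-cn}$.

Let $\mathbf w=(|w_k|)_k$. By separation, the set $\{\mathbf w-Zv:\|v\|\le\tau\}$ meets the cube $[-1+\tau,1-\tau]^N$ whenever
$$\Psi(Z):=\min_{\|\lambda\|=1}\big[\tau\|Z^{\mathsf T}\lambda\|+(1-\tau)\|\lambda\|_1-\langle\lambda,\mathbf w\rangle\big]\ge0.$$
Gordon's inequality and (A4) give
$$\frac{\mathbb E\Psi}\tau\ge\mathbb E\|G\|-\Big(\sum_k\mathbb E(1+|H_k|-s_k/\tau)_+^2\Big)^{1/2}\ge\tfrac34\sqrt n-\sqrt{Cc_0n}\ge\tfrac12\sqrt n,$$
where $C$ does not depend on $c_0$. Since $\Psi$ is $\tau$-Lipschitz, it is nonnegative with probability at least $1-e^{-n/8}$. In that case some $\theta_0$ has $\tau\le\ell_k(\theta_0)\le2-\tau$ for all $k$. Take $\theta_1=(\theta_0+\theta_\star)/2$. ∎

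## Appendix B. Proof of Theorem 3 and the Upper Bounds

Work on the event of Lemma A1. All sums run over $I$.

The first inequality in (A1) says that $\{\sum t_kz_k:|t_k|\le1\}$ contains the centered ball of radius $c_1m$. By the second inequality, there are $\lambda_k\in[1/2,3/2]$ with $\sum\lambda_kz_k=0$.

For any $v$, write $-v=\sum t_kz_k$ with $|t_k|\le\|v\|/(c_1m)$. After adding a multiple of $\lambda$, we may assume that $0\le t_k\le4\|v\|/(c_1m)$. Now $\sum t_k\ell_k=\sum t_ks_k-\langle v,\theta-\theta_\star\rangle$, so (1) gives
$$C\bar s\|v\|-\langle v,\theta-\theta_\star\rangle\in\mathcal Q_1.\tag{A5}$$
This proves $\overline R_\infty\le C\bar s$. With $v=z_k$, it also shows that $U_0-\ell_k\in\mathcal Q_1$ for $k\in I$, where $U_0=C\sqrt n\,\bar s$.

We have $\sum\lambda_k\ell_k=\sum\lambda_ks_k$ and $\ell_k^2\ge\frac12\langle z_k,\theta-\theta_\star\rangle^2-s_k^2$. Together with (A1), these give, for every $U\ge\bar s$ and every $\theta\in\mathbb R^n$,
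$$\sum\lambda_k\ell_k(U-\ell_k)\le2mU\bar s-\frac{c_1^2m}4\|\theta-\theta_\star\|^2.\tag{A6}$$
The difference of the two sides is a nonnegative quadratic, hence SOS. So any of our cones that contains $\ell_k(U-\ell_k)$ for all $k\in I$ certifies a ball of radius $C\sqrt{U\bar s}$.

For $U=2$, these products are the $g_k$, so $\overline R_1\le C\sqrt{n/N}$. For $U=U_0$, they lie in $\mathcal Q_2$ by (2), so $\overline R_2\le Cn^{5/4}/N$. This proves the upper bounds of Theorem 1 and Corollary 2.

Finally, let $U=\min\{2,U_0\}$ and $k\in I$. Since $0\le\ell_k\le U$ on $\mathcal S$, the product $\ell_k(U-\ell_k)$ is nonnegative wherever $\tilde g_k\ge0$. Almost surely $\mathcal S$ has interior and $z_k\ne0$, so $a_k<b_k$. By the S-lemma, the product lies in the first-order cone of $\tilde g_k$. Theorem 3 follows from (A6). ∎

## Appendix C. Proof of Theorem 4

We use the matrix Freedman inequality in its continuous form (Tropp, 2011; Bacry et al., 2018). Let $X(t)=\sum_\alpha\int_0^tG_\alpha\,dZ_\alpha$, where the $Z_\alpha(t)$ are independent Brownian motions and the $G_\alpha$ are continuous adapted $q\times q$ matrices. For deterministic $a,\beta>0$,
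$$\mathbb P\Big(\sup_{t\le1}\|X(t)\|>a\beta\ \text{ and }\ \sup_{t\le1}\max\{\|G\|_{\rm col},\|G\|_{\rm row}\}\le\beta\Big)\le2qe^{-a^2/2}.\tag{A7}$$

**Step 1: An exact factorization of power series.** Realize $Z_\alpha$ as $Z_\alpha(1)$. All series below are formal power series in $\lambda$. Put
$$M(t)=\exp\Big(\lambda\sum_\alpha Z_\alpha(t)F_\alpha-\frac{\lambda^2t}2\sum_\alpha F_\alpha^2\Big),$$
so that $dM=\lambda\sum_\alpha MF_\alpha\,dZ_\alpha$.

Let $\Pi(T)=\frac12T^{(0)}+\sum_{b>0}T^{(b)}$. For symmetric $T$ we have $\Pi(T)+\Pi(T)^{\mathsf T}=T$. Define $V=I+\sum_{j\ge1}\lambda^jV_j$ by $V(0)=I$ and
$$dV=V\Big(\sum_\alpha B_\alpha\,dZ_\alpha-\Pi\Big(\sum_\alpha B_\alpha B_\alpha^{\mathsf T}\Big)dt\Big),\quad B_\alpha=\Pi(Y_\alpha),\quad Y_\alpha=\lambda V^{-1}MF_\alpha V^{-\mathsf T}.\tag{A8}$$
The coefficient of $\lambda^j$ on the right involves only $V_i$ with $i<j$. So (A8) defines the $V_j$ recursively, and they are triangular.

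Each $Y_\alpha$ is symmetric, because $MF_\alpha$ is a multiplication operator. The drift in (A8) cancels the Itô correction in $d(VV^{\mathsf T})$, leaving
$$d(VV^{\mathsf T})=\sum_\alpha VY_\alpha V^{\mathsf T}dZ_\alpha=dM.$$
Therefore
$$VV^{\mathsf T}=M,\qquad Y_\alpha=\lambda V^{-1}F_\alpha V.\tag{A9}$$
The second identity shows that $Y_\alpha^{(b)}=0$ for $b<-2$. By symmetry, the same holds for $b>2$.

**Step 2: Symmetry controls the row norms.** We have
$$T^{(b)}=\frac1{2\pi}\int_0^{2\pi}e^{-\mathrm ib\phi}\,e^{\mathrm i\phi\mathsf N}\,T\,e^{-\mathrm i\phi\mathsf N}\,d\phi,$$
so extracting a band does not increase the operator norm or the column norm.

Let $Y$ be a family of symmetric operators with bands $|b|\le2$ and $\|\widehat Y\|_{\rm col}\le y$. For $b\ge0$,
$$\|Y^{(b)}\|_{\rm row}=\|Y^{(-b)}\|_{\rm col}=\omega^b\|\widehat Y^{(-b)}\|_{\rm col}\le y.$$
Hence $B=\Pi(Y)$ satisfies
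$$\|\widehat B\|_{\rm col},\ \|\widehat B\|_{\rm row},\ \|B\|_{\rm row}\le3y.\tag{A10}$$
If $B'$ arises in the same way with bound $y'$, then $\sum_\alpha B_\alpha B_\alpha'^{\mathsf T}$ has norm at most $9yy'$ and bands $|b|\le2$. The weighted version of its image under $\Pi$ therefore has norm at most $27yy'$.

**Step 3: Bounding the coefficients.** Define scalar series $\bar v,\bar y$ without constant terms by
$$\bar y=\delta\lambda\,\frac{1+\bar v}{1-\bar v},\qquad\bar v=(1+\bar v)(3a\bar y+27\bar y^2).\tag{A11}$$
Their coefficients $\bar v_j,\bar y_j$ are deterministic and nonnegative.

We measure each operator coefficient of $\lambda^j$ after compressing it to $\mathcal H_{\le\Delta-2j}$. We claim that, with the stated probability,
$$\|\widehat Y_j\|_{\rm col}\le\bar y_j,\qquad\|\widehat V_j\|\le\bar v_j\qquad(1\le j\le D,\ 0\le t\le1).$$
Note that $P_{\le l}T=P_{\le l}TP_{\le l}$ for triangular $T$. So compression respects products of triangular operators, and also the products $BB'^{\mathsf T}$.

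Assume the claim below order $j$. Since $F_\alpha$ lowers the level by at most two, (A9) expresses the compression of $Y_j$ through the compressions of $F$ and of $V_i$, $i<j$, to $\mathcal H_{\le\Delta-2j+2}$. The series $\widehat V^{-1}$ is majorized by $1/(1-\bar v)$ below order $j$. This gives the bound on $\widehat Y_j$.

Now take the weighted coefficient of $\lambda^j$ in (A8). By (A10), the row and column norms of its stochastic integrand are at most the $j$-th coefficient of $3(1+\bar v)\bar y$. By Step 2, its drift is at most the $j$-th coefficient of $27(1+\bar v)\bar y^2$. Inequality (A7) gives the bound on $\widehat V_j$, at a cost of $2\dim(\mathcal H_{\le\Delta})e^{-a^2/2}$ in probability. This proves the claim.

**Step 4: Truncation.** If $\sum_{i<j}4^i\bar v_i\le1/2$, then (A11) gives $\sum_{i\le j}4^i\bar y_i\le12\delta$, and hence
$$\sum_{i\le j}4^i\bar v_i\le\tfrac32\big(36a\delta+27\cdot144\,\delta^2\big)\le\tfrac12.$$
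By induction, $\sum_i4^i\bar v_i\le1/2$.

Let $W$ be the compression of $I+\sum_{j=1}^DV_j(1)$ to $\mathcal H_{\le\kappa}$. Then $\|\widehat W-I\|\le1/8$. By (A9), $WW^{\mathsf T}$ differs from the compression of $\sum_{j\le D}M_j$ by the compressed terms $V_iV_j^{\mathsf T}$ with $i,j\le D<i+j$. Removing the weight costs at most $\omega^{-\kappa}$ per factor. The error is therefore at most
$$\omega^{-2\kappa}\sum_{i+j>D}\bar v_i\bar v_j\le\omega^{-2\kappa}4^{-D}.\qquad∎$$

## Appendix D. Proof of Lemma 5

Put $\gamma=10^4D^8/(\varepsilon\Gamma^3)$ and $b=\gamma\Gamma/2$. For large $C_*$, we have $\gamma\le1/2$, $b\le\varepsilon/4$, $1/L\le\varepsilon/8$ and $8/\varepsilon\le\Gamma$.

Let $\pi$ put mass $1-\gamma$ at $-b$ and spread mass $\gamma$ uniformly over $\mathcal I=[-b,\Gamma-b]$. It is centered, with variance at most $\gamma\Gamma^2$. A direct computation gives
$$h(\mathcal A)q=(h-1/L)\,q+h'q'-q''/L.$$
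On $\mathcal I$ we have $h(\xi)-1/L\ge\varepsilon/4+(\xi+b)/2$ and $|h'|\le2$. Also $h'(-b)\ge0$.

Let $q\ge0$ on $\mathcal I$, with $\deg q\le D$ and $\max_{\mathcal I}q=1$. Markov's polynomial inequality gives $|q'|\le2D^2/\Gamma$ and $|q''|\le4D^4/\Gamma^2$ on $\mathcal I$.

**The atom.** Taylor's formula and $q(-b+8/\varepsilon)\ge0$ give
$$q'(-b)\ge-\frac\varepsilon8\,q(-b)-\frac{16D^4}{\varepsilon\Gamma^2}.$$
Using $1/L\le1/(2\varepsilon)$, we obtain $(h(\mathcal A)q)(-b)\ge-34D^4/(\varepsilon\Gamma^2)$.

**The uniform part.** We have $q\ge1/2$ on a subinterval of length $\Gamma/(4D^2)$. So the average of $(\xi+b)q/2$ over $\mathcal I$ is at least $\Gamma/(128D^4)$. The derivative terms have absolute value at most $4D^2/\Gamma+2D^4/\Gamma^3\le\Gamma/(256D^4)$.

Combining the two parts,
$$\int h(\mathcal A)q\,d\pi\ge\frac{\gamma\Gamma}{256D^4}-\frac{34D^4}{\varepsilon\Gamma^2}\ge0.$$
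Thus the functional $q\mapsto\int h(\mathcal A)q\,d\pi$ is nonnegative on the polynomials of degree at most $D$ that are nonnegative on $\mathcal I$. Since $\mathcal I$ is compact, its point evaluations generate a closed convex cone, and by separation the functional lies in this cone. By Carathéodory's theorem, it is integration against a nonnegative measure $\pi'$ with at most $D+1$ atoms. By concavity, the mass of $\pi'$ is at most $\int h\,d\pi\le h(0)=\varepsilon$.

Finally, replace $\pi$ by a measure on $\mathcal I$ with at most $D+3$ atoms and the same moments up to degree $D+2$. ∎

## Appendix E. Proof of the Lower Bounds

We work in Example 1, on the event of Lemma A2. Let $\zeta$ be uniform on $\{\pm n^{-1/2}\}^n$.

**Lemma A3 (Dual Bound).** *Suppose that a linear functional $\Lambda$ is nonnegative on $\mathcal T_\kappa$, that $\Lambda(1)=1$, and that $\Lambda((\langle v,\theta\rangle+b)^2)\ge\rho^2\|v\|^2/n$ for all $v,b$. Then $\underline R_\kappa\ge\rho$.*

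*Proof.* For a certified ellipsoid,
$$1\ge\Lambda\big(\|E^{1/2}(\theta-\mu)\|^2\big)\ge\rho^2\operatorname{tr}(E)/n\ge\rho^2(\det E)^{1/n}.\qquad∎$$

Such a $\Lambda$ is also feasible for the generalized relaxed Chebyshev center of Tang et al. (2024, Theorem 2). With shape matrix $Q$, that program therefore has value at least $\rho^2\operatorname{tr}(Q)/n$, so its ellipsoid also has volume radius at least $\rho$.

### E.1 The Exact Set and the First Order

By (A3), $\mathcal S-\theta_1$ contains the intersection of the slabs $|\langle z_k,v\rangle|\le(s_k+\tau)/4$. Under $\mathcal N(0,\tau^2I/n)$, the $k$-th slab has half-width at least $\frac18\sqrt{1+s_k/\tau}$ standard deviations. Its measure is therefore at least $\exp(-Ce^{-cs_k/\tau})$.

By Šidák's inequality and (A4), the intersection has measure at least $e^{-Cn}$. The Gaussian density is at most $(\sqrt n/\tau)^n$, so $\operatorname{Vol}(\mathcal S)\ge(c\tau/\sqrt n)^n$. Hence $\underline R_\infty\ge c\tau$, which completes (i).

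For (ii), take $\Lambda(f)=\mathbb Ef(\theta_1+\rho\zeta)$ with $\rho^2=\tau/16$. By (A3),
$$\Lambda(g_k)=g_k(\theta_1)-\rho^2\|z_k\|^2/n\ge(s_k+\tau)/4-4\rho^2(1+s_k/\tau)=0.$$
So $\Lambda$ is nonnegative on $\mathcal T_1=\mathcal Q_1$, and Lemma A3 gives $\underline R_1\ge\sqrt\tau/4$.

### E.2 Higher Orders

**Step 1: Parameters.** Fix $\kappa\ge2$ and set
$$D=\lceil C_1\kappa\log N\rceil,\qquad\eta=\frac{c_2}{D^2},\qquad\Gamma=\eta\min\{n^{1/4},\tau^{-1/2}\},\qquad\rho=\frac{c_3\tau\Gamma}{D^{13}}.$$
We choose $c_2$ small, then $c_3$ small, and finally $C_1\ge4$ large. No constant in Steps 2–5 depends on $C_1$. Since $\rho\ge c\psi/D^{15}$, it suffices to prove $\underline R_\kappa\ge\rho/2$.

If $\Gamma^2<C_*D^6$, then $\psi\le CD^5\tau$, and (iii) already follows from (i). So assume $\Gamma^2\ge C_*D^6$. In particular, $D\le n$ and $\rho\ge N^{-C}$.

Substitute $\theta=\theta_1+\rho\zeta$, so that polynomials in $\theta$ become polynomials in $\zeta$. Put
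$$y_k=\langle z_k,\zeta\rangle,\qquad\varepsilon_k=\frac{s_k+\tau}{8\rho},\qquad L=\frac1{2\rho},\qquad h_k=(\varepsilon_k+y_k)(1-y_k/L).$$
By (A3), $g_k\ge0$ wherever $h_k\ge0$. By the S-lemma, every element of $\mathcal T_\kappa$ is then a sum of terms $h_Jp^2$, where $h_J=\prod_{k\in J}h_k$, $|J|\le\kappa$ and $\deg p\le\kappa$.

Lemma 5 applies to each triple $(\varepsilon_k,\Gamma,L)$, because $\varepsilon_k\le L/2$, $\rho\Gamma\le1/4$ and $\varepsilon_k\Gamma\ge D^{13}/(8c_3)$. It gives measures $\pi_k,\pi_k'$ with
$$\nu_k:=\operatorname{Var}(\pi_k)\le\frac{Cc_3}{D^5}\cdot\frac\tau{s_k+\tau}.$$
By (A4) and $\log N\le D$, a small $c_3$ ensures that
$$\max_k\nu_k\le\eta^2,\qquad\sum_k\nu_k\le\eta^2n,\qquad\Gamma\le\eta n^{1/4}.\tag{A12}$$

These measures depend only on the noise. In Steps 2–4 we condition on noise satisfying (A2), so $Z$ is standard Gaussian. Neither $\theta_1$ nor (A3) is used in those steps.

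**Step 2: The hypothesis of Theorem 4.** Let $\xi_k\sim\pi_k$ be independent of each other and of $\zeta$. We also allow up to $\kappa$ of the $\xi_k$ to be *frozen*, that is, replaced by constants in $[-\Gamma,\Gamma]$. Let $\mathcal H_l$ be spanned by the products of $l$ centered functions of distinct coordinates of $(\xi,\zeta)$. Take $F_{k,i}=\xi_k\zeta_i$ and $\omega=n^{-1/4}$. Each $F_{k,i}$ changes the level by at most two.

Consider any family of centered coordinates $X_i$, with variances $\nu_i$ and $|X_i|\le\Gamma'$. Let $\mathsf E_i$ average out $X_i$, and put $\mathsf N_i=I-\mathsf E_i$, so that $\sum_i\mathsf N_i\preceq\mathsf N$. Multiplication by $X_i$ has three bands:
$$X_i^{(1)}=X_i\mathsf E_i,\qquad X_i^{(-1)}=\mathsf E_iX_i,\qquad X_i^{(0)}=\mathsf N_iX_i\mathsf N_i.$$
For these three operators, $T^{\mathsf T}T$ is at most $\nu_iI$, $\nu_i\mathsf N_i$ and $\Gamma'^2\mathsf N_i$, respectively. Hence
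$$\|\widehat XP_{\le l}\|_{\rm col}\le\omega\Big(\sum_i\nu_i\Big)^{1/2}+\omega^{-1}\big(l\max_i\nu_i\big)^{1/2}+\Gamma'\sqrt l.$$
For $\zeta$, this is at most $3n^{-1/4}\sqrt l$. For $\xi$, it is at most $3\eta n^{1/4}\sqrt l$ by (A12), and the frozen coordinates add at most $\Gamma\sqrt\kappa$. Multiplying the two bounds gives
$$\|\widehat FP_{\le3D}\|_{\rm col}\le\delta:=C\eta D.$$

Also $\dim\mathcal H_{\le3D}\le N^{CD}\le e^{CD^2}$. Take $a=CD$ with $C$ large, and then $c_2$ so small that $a\delta\le1/400$. Theorem 4 now applies to each such prior, with failure probability at most $2^{-D}$.

We need one more consequence. For deterministic $f\in\mathcal H_{\le4\kappa}$ and $j\le D+2\kappa$, definition (3) gives
$$\mathbb E_Z\langle f,M_j\rangle^2=\frac1{j!}\sum_{\alpha_1,\dots,\alpha_j}\big\langle\omega^{-\mathsf N}f,\ \widehat F_{\alpha_1}\cdots\widehat F_{\alpha_j}1\big\rangle^2\le\omega^{-8\kappa}\delta^{2j}\|f\|^2.\tag{A13}$$

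**Step 3: The functional.** With no frozen coordinates, define
$$\Lambda_1(f)=\mathbb E_{\xi,\zeta}\Big[f(\zeta)\sum_{j\le D+2\kappa}M_j\Big].$$
Since $\|\zeta\|=1$, the generating function of the Hermite polynomials gives
$$M_j=\sum_{l_1+\dots+l_N=j}\ \prod_k\frac{\xi_k^{l_k}\operatorname{He}_{l_k}(y_k)}{l_k!}.$$
For fixed $(\xi,\zeta)$, this lies in the $j$-th Wiener chaos of $Z$.

For a linear functional $\varphi$ on polynomials in $\xi$, the recurrence $y\operatorname{He}_l=\operatorname{He}_{l+1}+l\operatorname{He}_{l-1}$ gives the formal identity
$$y\sum_l\varphi(\xi^l)\frac{\operatorname{He}_l(y)}{l!}=\sum_l\varphi(\mathcal A\xi^l)\frac{\operatorname{He}_l(y)}{l!}.$$
By Lemma 5, multiplication by $h_k$ therefore replaces $\pi_k$ by $\pi_k'$ in all Hermite coefficients of degree at most $D$.

Let $\pi^J$ be the product of $\pi_k'$ for $k\in J$ and $\pi_k$ for $k\notin J$. Multiplication by $h_J$ shifts the chaos degree by at most $2\kappa$. So, for deterministic $f$,
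$$\Lambda_1(h_Jf)=\int\mathbb E_\zeta\Big[f\sum_{j\le D}M_j\Big]d\pi^J+e_J(f),\tag{A14}$$
where $e_J(f)$ is the projection of $\sum_{|j-D|\le2\kappa}\mathbb E_{\xi,\zeta}[h_JfM_j]$ onto the chaoses of degree above $D$. For each realization of $Z$, we extend (A14) by linearity from the Walsh characters to all $f$.

**Step 4: Approximate positivity.** Let $\chi$ be a Walsh character in $\zeta$ of degree at most $2\kappa$. Expand $h_J\chi$ into monomials in $Z$ of degree at most $2\kappa$, times characters of degree at most $4\kappa$. The coefficients have total absolute value at most $N^{C\kappa}$.

Multiplying a degree-$q$ polynomial in $Z$ by one coordinate increases its $L^2$ norm by a factor of at most $2\sqrt{q+1}$. So (A13) gives
$$\|e_J(\chi)\|_{L^2}\le N^{C\kappa}\delta^{D-2\kappa}\le N^{C\kappa}4^{-D}.$$
By Markov's inequality and a union bound, all $|e_J(\chi)|$ are at most $2^{-D}$, except with probability $N^{C\kappa}2^{-D}$.

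Write $\|p\|^2=\mathbb Ep(\zeta)^2$. If $\deg p\le\kappa$, the Walsh coefficients of $p^2$ have total absolute value at most $(n+1)^\kappa\|p\|^2$. Thus $|e_J(p^2)|\le N^{C\kappa}2^{-D}\|p\|^2$ for all such $p$ at once.

The measure $\pi^J$ is a nonnegative combination of at most $(D+3)^\kappa$ priors with frozen coordinates, with total mass at most $N^{C\kappa}$. Apply Theorem 4 to all these priors, for all $J$. Except with probability $N^{C\kappa}2^{-D}$, we obtain
$$\Lambda_1(h_Jp^2)\ge-N^{C\kappa}2^{-D}\|p\|^2,\qquad\big|\Lambda_1(p^2)-\|W^{\mathsf T}p\|^2\big|\le N^{C\kappa}2^{-D}\|p\|^2\tag{A15}$$
for all $|J|\le\kappa$ and $\deg p\le\kappa$. Here $W$ is the factor for the unfrozen prior.

**Step 5: Exact positivity.** Let $\Lambda_0(f)=\mathbb Ef(t\zeta)$, with $t$ independent and uniform on $[-1/n,1/n]$. For small $c_3$ we have $\varepsilon_k\ge4n^{-1/4}(1+s_k/\tau)$. By (A3), $|\langle z_k,t\zeta\rangle|\le\varepsilon_k/2$, so $h_k(t\zeta)\ge\varepsilon_k/4\ge1/n$.

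Expanding $t\mapsto p(t\zeta)$ in Legendre polynomials shows that $p(\zeta)^2\le(Cn)^{2\kappa}\,\mathbb E_t\,p(t\zeta)^2$. Hence
$$\Lambda_0(h_Jp^2)\ge N^{-C\kappa}\|p\|^2.$$
For large $C_1$, this dominates the errors in (A15). So $\Lambda_0+\Lambda_1$ is nonnegative on $\mathcal T_\kappa$, and its value at $1$ lies in $[1,3]$.

For $p=\langle v,\zeta\rangle+b$, triangularity of $W$ gives
$$(\Lambda_0+\Lambda_1)(p^2)\ge\|W^{\mathsf T}p\|^2\ge\|(P_1WP_1)^{\mathsf T}P_1p\|^2\ge\Big(\frac78\Big)^2\frac{\|v\|^2}n.$$
After normalizing and returning to the variable $\theta$, Lemma A3 yields $\underline R_\kappa\ge\rho/2$.

For large $C_1$, the failure probability in Step 4 is at most $N^{-2\kappa}$. Its sum over all $\kappa\ge2$ is at most $1/N$. This completes the proof of Theorem 1. ∎

### E.3 Linear Systems

In Example 2, fix the $A$-part of the row at its true value. The constraints become those of Example 1, with $d=n/2$ parameters and uniform noise. A certificate for a ball restricts to a certificate of the same order for a ball of no larger radius. The same holds for true enclosure. The lower bounds of Theorem 1 therefore transfer, and with Appendix B this proves Corollary 2. ∎

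## Appendix F. Related Work

**Size of the exact set.** Convergence of the membership set is a classical topic (Bai et al., 1998). Finite-sample bounds for dynamical systems are due to Li et al. (2024), Xu and Li (2024) and Musavi et al. (2026). Zeng et al. (2025) prove that the rate $1/N$ is optimal. For Gaussian regression, Yi and Neykov (2024) obtain the radius $n/N$ up to logarithms. Our derivation of (A5) follows their idea of combining nearly active constraints. These results concern $\mathcal S$ or points in it, rather than its SOS enclosures.

**Quality of relaxations.** Nie and Demmel (2005) and Tang et al. (2024) prove convergence as $\kappa\to\infty$. Effective Positivstellensätze quantify this for a fixed set (Nie and Schweighofer, 2007; Blomenhofer et al., 2026), with constants that depend on the set. For concentric constraints, the first order loses only a logarithmic factor (Nemirovski et al., 1999). The polynomial loss found here is possible because the slabs in (SME) are far from concentric. The first step of Algorithm 1 is optimization-based bound tightening, a standard device in global optimization (Gleixner et al., 2017). Our contribution there is its rate, and its optimality relative to the hierarchy.

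**SOS lower bounds.** Pseudo-calibration is due to Barak et al. (2019). Lower bounds built on it are known for spiked models (Hopkins et al., 2017; Potechin and Rajendran, 2020) and non-Gaussian component analysis (Diakonikolas et al., 2024). Their proofs use combinatorial approximate factorizations of the moment matrix, and Theorem 4 plays that role here. Our application needs skewed, nonidentical priors and exact satisfaction of $N$ inequalities and their products.

The process $M(t)$ is an unnormalized form of stochastic localization (Eldan, 2013). Factorizing a matrix exponential along a flow goes back to the Toda lattice (Symes, 1982). The factor $n^{1/4}$ is related to the $\sqrt n$ threshold for finding sparse vectors in a subspace by linear programming (Demanet and Hand, 2014). Certifying that a random subspace has no nearly sparse vector is studied by Chen and d'Orsi (2022) and Guruswami et al. (2024).

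**Position of the present results.** To our knowledge, Theorem 1 gives the first statistical rates for the SOS enclosing ellipsoids of a membership set. It also appears to be the first proof that, on typical data, every fixed order misses the MEE radius by a polynomial factor.
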